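\documentclass{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Superlinear choices in a family of spectral gradient methods:\\ existence on quadratics of any dimension, and obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the family of Dai, Huang and Liu, the stepsize may be any convex combination of the two Barzilai--Borwein stepsizes. We study whether this freedom can produce superlinear convergence on strictly convex quadratics of arbitrary dimension. The arithmetic is exact, the first step is an exact line search, and the parameters may depend on the problem. For every Hessian there is a nonempty open set of starting points from which some choice of parameters converges with $R$-order at least $\sqrt2$, the order known in two dimensions. For a uniformly random initial gradient direction, such a choice exists with probability tending to one in two regimes: the condition number tends to infinity in a fixed dimension, or the dimension tends to infinity and the spectrum has a symmetric limiting distribution without outliers. On the other hand, a result of Li, Jiang and Hong leads, in each dimension $n\ge4$, to an open set of well-conditioned problems on which no choice is superlinear. Independent uniform parameters are almost surely not superlinear once five distinct eigenvalues are active.
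\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{qp}
  \min_{x\in\mathbb{R}^n}~~f(x)=\tfrac12x^TAx-z^Tx,
\end{equation}
where $A$ is symmetric positive definite with condition number $\kappa$, and with gradient iterations $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$. Write $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. Barzilai and Borwein \cite{BB} introduced the long and the short stepsize
\begin{equation*}
  \alpha_k^{BB1}=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},\qquad
  \alpha_k^{BB2}=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}.
\end{equation*}
For $n=2$ the BB method converges with $R$-order $\sqrt2$ apart from exceptional starting data \cite{BB,Dai13}. In any dimension it converges globally \cite{Raydan} and $R$-linearly \cite{DaiLiao}. Yang and Yuan \cite{YangYuan} showed that its worst asymptotic factor is $(\kappa-1)/(\kappa+1)$.

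Dai, Huang and Liu \cite{DHL} studied the family
\begin{equation}\label{fam}
  \alpha_k=\gamma_k\alpha_k^{BB1}+(1-\gamma_k)\alpha_k^{BB2},\qquad \gamma_k\in[0,1],\quad k\ge2.
\end{equation}
It contains the adaptive BB method \cite{ZGD}, the geometric mean stepsize \cite{DAY}, and the random and truncated cyclic rules of \cite{DHL}. They proved $R$-superlinear convergence for $n=2$, under a condition on the starting data, and $R$-linear convergence for all $n$. They also asked how $\gamma_k$ should be chosen.

For the BB method itself, superlinear convergence appears to be tied to low dimensions. Dai and Fletcher \cite{DF} gave evidence that it holds for $n\le3$ and is lost for $n\ge4$. Gu \cite{Gu3} proved it on an open set of starting points for three unequally spaced eigenvalues, and showed that its probability tends to one in a model with growing condition number. Li, Jiang and Hong \cite{LJH} proved that it fails on an open set of problems for each $n\ge4$. Stepsizes that are not confined to the interval $[\alpha_k^{BB2},\alpha_k^{BB1}]$ can do more. The reciprocals of the eigenvalues give finite termination, one additional stepsize gives the BB method two-dimensional termination \cite{HDL}, and cyclic methods with Ritz stepsizes can be superlinear \cite{GuRitz}.

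We ask whether the freedom in \eqref{fam} is enough to remove the restriction on the dimension. The interval is dictated by the previous gradient and may be very short. It shrinks to a point as the gradient approaches an eigenvector, so control is weak exactly when convergence is fast.

Throughout, $\alpha_1$ is given by exact line search, and a \emph{run} is the sequence generated by some choice of $\gamma_2,\gamma_3,\ldots$. We call $(A,g_1)$ \emph{steerable} if there is a run with $\gamma_k=1$ for all large $k$ and
\begin{equation}\label{order}
  \|g_k\|\le C\exp\bigl(-c_12^{k/2}\bigr)\quad\text{for some }C,c_1>0.
\end{equation}
Our main result, Theorem \ref{thmain}, holds for every spectrum. It says that $(A,g_1)$ is steerable whenever some run can eventually keep the constant stepsize $2/(\lambda_{\min}+\lambda_{\max})$ with a margin inside the interval. Theorem \ref{thstart} verifies this condition in three situations:
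\begin{itemize}
\item on a nonempty open set of starting points, for every $A$;
\item for a random direction of $g_1$, with probability tending to one as $\kappa\to\infty$, uniformly over all matrices of a fixed order;
\item for a random direction of $g_1$, with probability tending to one as $n\to\infty$, if the spectrum has a symmetric limiting distribution and no outliers. Discrete Laplacians are examples.
\end{itemize}

These are existence results in exact arithmetic. The parameters are computed from the spectral data, and we give no bound on the length of the initial phase. Two further results show that restrictions are needed. For $n\ge4$, steerability fails on an open set of problems (Theorem \ref{thtrap}, a consequence of \cite{LJH}). With five or more active eigenvalues, the superlinear parameter sequences form a null set (Theorem \ref{thrand}).

The proof keeps the iteration near an unstable zigzag, adjusts the small components there, and then releases it. This is the idea of control and targeting in chaotic systems \cite{OGY,SOGY}. After the release we follow the logarithms of the components by a piecewise linear recursion, similar in spirit to the simplified model of \cite{DF}. The main new step is Lemma \ref{lmclear}. It shows that near every degenerate configuration of this recursion there is one from which all interior components are removed in turn. The complex representation of the two-dimensional recursion comes from \cite{BB,Dai13}.

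Section 2 describes the family in spectral terms. Section 3 proves the main theorem. Section 4 shows how to select $\gamma_k$ so that its hypothesis holds. Section 5 contains the two negative results, and Section 6 concludes.

\section{Spectral form of the family \eqref{fam}}
Equal eigenvalues may be merged, and eigenvalues that are absent from $g_1$ may be discarded. If only one remains, the first step solves \eqref{qp}. We therefore take
\begin{equation*}
  A=\mathrm{diag}\{\lambda_1,\ldots,\lambda_n\},\qquad 0<\lambda_1<\cdots<\lambda_n,\quad n\ge2,
\end{equation*}
and assume that $g_1$ has no zero entry. The indices $1$ and $n$ are called \emph{extreme}, and the others \emph{interior}. Define $\beta_k=1/\alpha_k$, the \emph{weights} $w_k^{(i)}=(g_k^{(i)})^2$, and
\begin{equation*}
  a(w)=\frac{\sum_i\lambda_iw^{(i)}}{\sum_iw^{(i)}},\qquad
  b(w)=\frac{\sum_i\lambda_i^2w^{(i)}}{\sum_i\lambda_iw^{(i)}}.
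\end{equation*}
The runs are exactly the solutions of
\begin{equation}\label{rec}
  w_{k+1}^{(i)}=(1-\lambda_i/\beta_k)^2w_k^{(i)},\qquad a(w_k)\le\beta_{k+1}\le b(w_k),
\end{equation}
with $\beta_1=a(w_1)$. A value $\beta_{k+1}$ in this interval is called \emph{admissible}. By induction, $\lambda_1<\beta_k<\lambda_n$ and the extreme weights never vanish. In particular, no run terminates.

Put $L=\log(\lambda_n/\lambda_1)$ and
\begin{equation*}
  M_k=\log\frac{w_k^{(n)}}{w_k^{(1)}},\qquad
  u(\beta)=\log\frac{\beta-\lambda_1}{\lambda_n-\beta},\qquad u_k=u(\beta_k).
\end{equation*}
Then
\begin{equation}\label{Mrec}
  M_{k+1}=M_k-2u_k.
\end{equation}
We have $e^{u(a(w))}=\sum_i(\lambda_i-\lambda_1)w^{(i)}/\sum_i(\lambda_n-\lambda_i)w^{(i)}$. The same formula holds for $b(w)$ with $\lambda_iw^{(i)}$ in place of $w^{(i)}$. Hence, if all interior weights are at most $\epsilon\min\{w_k^{(1)},w_k^{(n)}\}$, then
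\begin{equation}\label{adm}
  u(a(w_k))=M_k+O(\epsilon),\qquad u(b(w_k))=M_k+L+O(\epsilon),
\end{equation}
with constants that depend only on $A$.

The midpoint $\beta_*=(\lambda_1+\lambda_n)/2$ corresponds to $u=0$. We say that a run \emph{settles} if $\beta_k=\beta_*$ for all large $k$ and the eventual constant value $M_*$ of $M_k$ lies in $(-L,0)$.

\section{Convergence analysis}

\subsection{Two-dimensional case}
Let $\theta=(1+\mathrm{i}\sqrt7)/2=\sqrt2e^{\mathrm{i}\varphi}$, where $0<\varphi<\pi/2$. The real solutions of $m_{k+2}=m_{k+1}-2m_k$ are the sequences $\re(\zeta\theta^k)$ with $\zeta\in\mathbb{C}$. The first lemma is essentially the classical result of \cite{BB,Dai13}.

\begin{lemma}\label{lm2d}
If a finite run makes all interior weights zero, then $(A,g_1)$ is steerable.
\end{lemma}
\begin{proof}
Now \eqref{adm} holds without error terms. If $M_k=M_{k+1}=0$, the choice $\gamma_{k+1}=0$ gives $M_{k+2}\ne0$. So we may assume that $(M_k,M_{k+1})\ne0$ and use $\gamma=1$ from then on. By \eqref{Mrec}, $M_k=\re(\zeta\theta^k)$ with $\zeta\ne0$. Thus $\max\{|M_k|,|M_{k+1}|\}$ is at least a positive multiple of $2^{k/2}$. Moreover,
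\begin{equation*}
  \|g_{k+2}\|\le C\|(A-\beta_{k+1}I)g_k\|\le C(\lambda_n-\lambda_1)e^{-|M_k|/2}\|g_k\|.
\end{equation*}
Together with $\|g_{k+1}\|\le\kappa\|g_k\|$, this gives \eqref{order}.
\end{proof}

We shall also use the two-dimensional recursion as a source of adjustable parameters. With $t_+=\max\{t,0\}$, define
\begin{equation}\label{PQ}
\begin{gathered}
  P_0=P_1=0,\qquad Q_0=Q_1=1,\qquad m_k=Q_k-P_k,\\
  P_{k+2}=P_{k+1}+2(m_k)_+,\qquad Q_{k+2}=Q_{k+1}+2(-m_k)_+.
\end{gathered}
\end{equation}
The sequences $P_k$ and $Q_k$ are nondecreasing, and $m_{k+2}=m_{k+1}-2m_k$. Each $m_k$ is odd, hence nonzero.

\begin{lemma}\label{lmphase}
The sequences $P_k$ and $Q_k$ are unbounded, and the following hold.
\begin{itemize}
\item[(i)] There is $\Gamma>0$ such that every $t\in(0,\Gamma)$ is the limit of $2|m_{k-1}|/P_k$ along a subsequence with $m_{k-1}>0>m_k$. It is also the limit of $2|m_{k-1}|/Q_k$ along a subsequence with $m_{k-1}<0<m_k$.
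\item[(ii)] There are $h>0$ and a subsequence along which $m_k2^{-k/2}$ has a positive limit, $P_k/m_k$ and $P_{k+1}/m_k$ tend to $h$, and $Q_k/m_k$ and $Q_{k+1}/m_k$ tend to $h+1$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $m_k=\re(\zeta\theta^k)$ and $\zeta\theta^{k-1}=\rho_k\omega_k$, where $\rho_k>0$ and $|\omega_k|=1$. Since $2\cos2\varphi=-3/2$ is not an algebraic integer, $\varphi/\pi$ is irrational. So every point of the unit circle is a limit point of $\omega_k$. The function
\begin{equation*}
  H(\omega)=2\sum_{l\ge1}\bigl(\re(\omega\theta^{-l})\bigr)_+
\end{equation*}
is continuous and positive on the circle. By \eqref{PQ},
\begin{equation*}
\begin{gathered}
  m_{k-1}=\rho_k\re\omega_k,\qquad m_k=\rho_k\re(\omega_k\theta),\\
  P_k=\rho_k(H(\omega_k)+o(1)),\qquad Q_k=\rho_k(H(-\omega_k)+o(1)).
\end{gathered}
\end{equation*}
In particular, $P_k$ and $Q_k$ are unbounded.

On the arc $\pi/2-\varphi<\arg\omega<\pi/2$ we have $\re\omega>0>\re(\omega\theta)$. There the continuous function $2\re\omega/H(\omega)$ is positive and tends to zero as $\omega\to\mathrm{i}$. Its range therefore contains an interval $(0,\Gamma)$. Letting $\omega_k\to\omega$ or $\omega_k\to-\omega$ proves (i).

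For (ii), let $\omega_k\to-\mathrm{i}$. Then $m_{k-1}/\rho_k\to0$ and $m_k/\rho_k\to\sqrt7/2$, so we can take $h=2H(-\mathrm{i})/\sqrt7$.
\end{proof}

\subsection{$n$-dimensional case}
Suppose that $w_k^{(i)}$ is much larger than $w_k^{(j)}$, which is in turn much larger than all other weights. Then $a(w_k)-\lambda_i$ has the order of $w_k^{(j)}/w_k^{(i)}$, and the next long BB step multiplies the $i$th weight by roughly the square of this ratio. If instead two weights on opposite sides of $i$ balance each other, that step can annihilate the $i$th component. This suggests the following model for the logarithms of the weights.

Let $S\subset\{1,\ldots,n\}$ with $|S|\ge2$, and let $\ell\in\mathbb{R}^S$. Put $\ell_0=\ell_1=\ell$. Suppose that the largest entry of $\ell_k$ is attained at a single index $i$, called the \emph{leader}. We continue in two cases.
\begin{itemize}
\item Time $k$ is \emph{regular} if the second largest entry is attained at a single index $j$, called the \emph{runner-up}. Then $\ell_{k+2}$ is $\ell_{k+1}$ with its $i$th entry lowered by $2(\ell_k^{(i)}-\ell_k^{(j)})$.
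\item Time $k$ is a \emph{tie} if the second largest entry is attained at exactly two indices $j,j'$, and $j<i<j'$. Then $\ell_{k+2}$ is $\ell_{k+1}$ with its $i$th entry replaced by $-\infty$.
\end{itemize}
If we freeze the type of each time and the indices involved, every finite entry of $\ell_k$ becomes a linear function of $\ell$. Each tie then has a linear form $F(\ell)=\ell_k^{(j)}-\ell_k^{(j')}$ attached to it.

We call $\ell$ \emph{clearing} if, for some $K\ge0$, every time $k<K$ is regular or a tie, exactly $|S|-2$ of these times are ties, their leaders are distinct, and their forms are linearly independent. Adding a constant to all entries affects neither this property nor the values of the forms.

For an ordered pair $(p,q)$ of distinct indices in $S$, let $\ell(c,d)$ be the vector with
\begin{equation*}
  \ell^{(p)}=0,\qquad \ell^{(q)}=-c,\qquad \ell^{(j)}=-d_j\quad(j\in S\setminus\{p,q\}).
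\end{equation*}
If $c>0$, and as long as $p$ and $q$ hold the two largest entries, these entries are $-cP_k$ and $-cQ_k$ and the others do not move.

\begin{lemma}\label{lmclear}
For any $S$, any pair $(p,q)$ and any $d^\circ\in(0,\infty)^{S\setminus\{p,q\}}$, every neighbourhood of $(0,d^\circ)$ contains a point $(c,d)$ with $c>0$ such that $\ell(c,d)$ is clearing.
\end{lemma}
\begin{proof}
We use induction on $|S|$ and, for fixed $S$, on $|p-q|$. For $|S|=2$ take $K=0$. Let $|S|\ge3$. We may assume that the entries of $d^\circ$ are distinct. Let $d_r^\circ$ be the smallest one. Below, $j$ ranges over $S\setminus\{p,q,r\}$.

\emph{Case 1: $r$ lies between $p$ and $q$.} We pass to the closer pair $(q,r)$. Fix a large $k$ with $m_{k-1}>0>m_k$. Then
\begin{equation}\label{ord1}
  P_{k-1}<Q_{k-1}\le Q_k=Q_{k+1}<P_k<P_{k+1}.
\end{equation}
Consider the invertible linear map $(c,d)\mapsto(c',d')$ given by
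\begin{equation*}
  c'=d_r-cQ_k,\qquad d'_p=c(P_{k+1}-Q_k),\qquad d'_j=d_j-cQ_k.
\end{equation*}
It sends $(d_r^\circ/Q_k,d^\circ)$ to a point with $c'=0$ and $d'>0$. By induction, arbitrarily near this image there is a point $(c',d')$ with $c'>0$ that is clearing for the pair $(q,r)$. Let $(c,d)$ be its preimage. It is as close to $(0,d^\circ)$ as we wish, because $Q_k$ is large.

By \eqref{ord1} and $d_r>cQ_k$, the indices $p$ and $q$ hold the two largest entries at all times before $k$. These times are therefore regular. For small $c'$, both $\ell_k$ and $\ell_{k+1}$ have leader $q$ and runner-up $r$, with difference $c'$. Also $\ell_{k+1}$ equals $\ell(c',d')$ up to a constant. Thus time $k$ is regular, and from time $k+1$ on the orbit is that of $\ell(c',d')$ from time $1$ on. The forms of the ties remain independent, since the linear map is invertible. So $\ell(c,d)$ is clearing.

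\emph{Case 2: $r$ does not lie between $p$ and $q$.} Write $\{p,q\}=\{e,i\}$, where $i$ lies between $e$ and $r$. We remove $i$. Let $E_k$ and $I_k$ denote the sequences in \eqref{PQ} that belong to $e$ and $i$.

Apply the induction hypothesis to $S\setminus\{i\}$ and the pair $(r,e)$. It gives a clearing point $(c',d')$ with $0<c'<\Gamma d_r^\circ$ and with each $d'_j$ close to $d_j^\circ-d_r^\circ>0$. By Lemma \ref{lmphase}(i), there are arbitrarily large $k$ such that
\begin{equation}\label{ord2}
  E_{k-1}<I_{k-1}\le I_k<E_k
\end{equation}
and $t_k=2|m_{k-1}|/E_k$ is arbitrarily close to $c'/d_r^\circ$. Put
\begin{equation*}
  d_r=c'/t_k,\qquad c=d_r/E_k,\qquad d_j=d'_j+d_r.
\end{equation*}
Then $(c,d)$ is as close to $(0,d^\circ)$ as we wish.

By \eqref{ord2}, the indices $e$ and $i$ hold the two largest entries before time $k$, so these times are regular. Time $k$ is a tie between $e$ and $r$, with leader $i$. At time $k+1$ the entry of $e$ has dropped by $2c|m_{k-1}|=c'$. This time is regular, with leader $i$ and runner-up $r$. Consequently $\ell_{k+2}=\ell_{k+3}$, the $i$th entry of this vector is $-\infty$, and its other entries form $\ell(c',d')$ up to a constant. From there on the orbit is that of $\ell(c',d')$.

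The form of the first tie is $\pm(d_r-cE_k)$. On its kernel, the map
\begin{equation*}
  (c,d)\mapsto\bigl(2|m_{k-1}|c,\ (d_j-d_r)_j\bigr)
\end{equation*}
is onto. Hence the forms of the later ties are independent on that kernel, and all the forms together are independent. So $\ell(c,d)$ is clearing.
\end{proof}

The next lemma turns the ties of the model into exact equalities in \eqref{rec}.

\begin{lemma}\label{lmtrans}
Let $\ell(c,\bar d)$ be clearing, with $c>0$ and $|S|\ge3$, and let $B$ be a sufficiently small closed ball centred at $\bar d$. Suppose that, for each $N$ in an unbounded set of integers and each $d\in B$, there is a finite run whose last two weight vectors $w,w'$ vanish outside $S$ and depend continuously on $d$. Suppose also that, after both are multiplied by a common positive factor,
\begin{equation*}
  N^{-1}\log w\to\ell(c,d),\qquad N^{-1}\log w'\to\ell(c,d)
\end{equation*}
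on $S$, uniformly in $d\in B$. Then for large $N$ there is $d\in B$ for which finitely many further steps with $\gamma_k=1$ leave only two nonzero weights.
\end{lemma}
\begin{proof}
Number the times so that $w=w_0$ and $w'=w_1$. Freeze the types and indices of the orbit of $\ell(c,\bar d)$, and let $\ell_k(d)$ be the resulting vectors for $\ell(c,d)$. Choose $B$ so small that all strict inequalities between entries of $\ell_k(\bar d)$, $k\le K+1$, persist on $B$.

For every $d\in B$, continue the weight recursion in \eqref{rec} as follows. At a regular time put $\beta_{k+1}=a(w_k)$. At a tie with leader $i$ put $\beta_{k+1}=\lambda_i$, whether or not this is admissible. The weights remain continuous in $d$. We claim that, for $k\le K+1$,
\begin{equation}\label{track}
  N^{-1}\log w_k\to\ell_k(d)\quad\text{uniformly on }B,
\end{equation}
where an entry $-\infty$ means that the weight is zero.

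Indeed, at a regular time with leader $i$ and runner-up $j$, \eqref{track} gives
\begin{equation*}
  a(w_k)-\lambda_i=(\lambda_j-\lambda_i)\frac{w_k^{(j)}}{w_k^{(i)}}(1+o(1)).
\end{equation*}
So $N^{-1}\log(1-\lambda_i/\beta_{k+1})^2\to-2(\ell_k^{(i)}-\ell_k^{(j)})$, while the other factors are bounded above and away from zero. At a tie the $i$th factor is zero and the others are positive constants. This proves \eqref{track} by induction.

To a tie at time $k$ with leader $i$, attach the continuous function
\begin{equation*}
  \Phi(d)=\frac1N\log\frac{\sum_{l<i}(\lambda_i-\lambda_l)w_k^{(l)}}{\sum_{l>i}(\lambda_l-\lambda_i)w_k^{(l)}}.
\end{equation*}
It vanishes exactly when $a(w_k)=\lambda_i$. By \eqref{track}, it tends uniformly to $F(\ell(c,d))$, where $F$ is the form of the tie.

The common kernel of the $|S|-2$ forms has dimension two. It is therefore spanned by $(1,\ldots,1)$ and $\ell(c,\bar d)$, and it contains no nonzero vector that vanishes at both $p$ and $q$. Collecting the functions $\Phi$ into a vector, we obtain $\Phi(d)=T(d-\bar d)+o(1)$ with an invertible matrix $T$. For large $N$, the map $d\mapsto d-T^{-1}\Phi(d)$ sends $B$ into itself. By Brouwer's theorem, $\Phi(d)=0$ for some $d\in B$. For this $d$ all the steps above are long BB steps, and they annihilate $|S|-2$ components.
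\end{proof}

\begin{theorem}\label{thmain}
If some run from $(A,g_1)$ settles, then there is a finite run that annihilates all interior components. In particular, $(A,g_1)$ is steerable.
\end{theorem}
\begin{proof}
Follow the settling run. The interior weights tend to zero relative to the extreme ones. Let $S$ be the set of indices whose weights never vanish, let $S'=S\setminus\{1,n\}$, and let $\nu=|S'|$. By Lemma \ref{lm2d} we may assume that $\nu\ge1$. For $i\in S'$ put $\sigma_i=e^{u(\lambda_i)}$. Then $\sigma_i\ne1$, because $\lambda_i\ne\beta_*$.

Let $\delta=\frac12\min\{-M_*,M_*+L\}$. By \eqref{adm} there is $\epsilon_0>0$ with the following property. If all interior weights are at most $\epsilon_0\min\{w_k^{(1)},w_k^{(n)}\}$, then
\begin{equation}\label{slack}
  \text{every }u_{k+1}\text{ with }|u_{k+1}-(M_k-M_*)|\le\delta\text{ is admissible.}
\end{equation}
We leave the settling run after it has settled and this smallness condition has begun to hold.

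\emph{Step 1: adjusting the interior weights.} A \emph{block} consists of three steps with $u=t,t,-2t$, where $|t|<t_0$. By \eqref{Mrec}, it takes $M_k-M_*$ through the values $0,-2t,-4t,0$. Choose $t_0\le\delta/6$ so small that
\begin{equation*}
  0<|\lambda_i-\beta|<\min\{\beta-\lambda_1,\lambda_n-\beta\}\qquad\text{for }i\in S',\ |u(\beta)|\le2t_0.
\end{equation*}
Every step then decreases the interior weights relative to both extreme weights. By \eqref{slack}, any succession of blocks is admissible.

Since
\begin{equation*}
  \frac{\beta-\lambda_i}{\beta-\lambda_1}=\frac{\lambda_n-\lambda_i}{\lambda_n-\lambda_1}\bigl(1-\sigma_ie^{-u(\beta)}\bigr),
\end{equation*}
a block lowers $\log(w^{(i)}/w^{(1)})$ by
\begin{equation*}
  G_i(t)=6\log\frac{\lambda_n-\lambda_1}{\lambda_n-\lambda_i}-4\log|1-\sigma_ie^{-t}|-2\log|1-\sigma_ie^{2t}|>0.
\end{equation*}
The derivative $G_i'$ is a rational function of $e^t$, and its only negative pole is $-\sigma_i^{-1/2}$. These poles are distinct, so the functions $G_i'$, $i\in S'$, are linearly independent on $(-t_0,t_0)$. Hence there are $t_1,\ldots,t_\nu$ in this interval with $\det(G_i'(t_j))\ne0$. By the inverse function theorem, the map $(t_1,\ldots,t_\nu)\mapsto d=\sum_jG(t_j)$ has a continuous inverse on an open ball $U\subset(0,\infty)^{S'}$.

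Given $d\in U$ and an integer $N$, perform the corresponding $\nu$ blocks $N$ times. At the end $M_k=M_*$, and $\log(w^{(i)}/w^{(1)})$ equals $-Nd_i$ plus a constant independent of $N$ and $d$.

\emph{Step 2: releasing the extreme weights.} Choose $\tau\in(0,2\delta)$ such that no $\log\sigma_i$, $i\in S'$, is an integer multiple of $\tau/2$. Take two steps with $u=0$ and $u=-\tau/2$. Renumber the time reached as $0$, and rescale the weights so that $w_0^{(1)}=1$. Continue with
\begin{equation*}
  u_0=0,\qquad u_{k+1}=\tau m_k\quad(k\ge0).
\end{equation*}
By \eqref{Mrec}, $M_k=M_*+\tau m_k$. So \eqref{slack} shows that all these steps are admissible as long as the smallness condition holds.

By the choice of $\tau$, the numbers $\beta_k$ stay a fixed distance away from $\lambda_i$ for $i\in S'$. Also $\log(\lambda_n-\beta)=-(u(\beta))_++O(1)$ and $\log(\beta-\lambda_1)=-(-u(\beta))_++O(1)$. Comparison with \eqref{PQ} gives
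\begin{equation}\label{logs}
\begin{gathered}
  \log w_k^{(n)}=-\tau P_k+O(k+1),\qquad \log w_k^{(1)}=-\tau Q_k+O(k+1),\\
  \log w_k^{(i)}=-Nd_i+O(k+1)\qquad(i\in S'),
\end{gathered}
\end{equation}
uniformly in $N$ and $d$.

\emph{Step 3: annihilation.} Let $h$ be as in Lemma \ref{lmphase}(ii), and let $\mathbf1=(1,\ldots,1)$. Apply Lemma \ref{lmclear} with $(p,q)=(n,1)$ and with $d^\circ$ the centre of $U$. We obtain a clearing vector $\ell(c,\bar d)$ such that $0<c<\min_i\bar d_i$ and $\bar d+hc\mathbf1\in U$.

For $d$ in a small closed ball $B$ about $\bar d$, carry out Step 1 with $d+hc\mathbf1$ in place of $d$. Let $k$ run through the subsequence of Lemma \ref{lmphase}(ii), take $N=\lceil\tau m_k/c\rceil$, and stop Step 2 at time $k+1$. Then $k=O(\log N)$.

By \eqref{logs}, throughout Step 2 the logarithms of the extreme weights are at least $-N(h+1)c-o(N)$. Those of the interior weights are $-N(d_i+hc)+o(N)$. Since $d_i>c$ on $B$, the smallness condition holds for large $N$, and we have constructed a run. Moreover, $N^{-1}\log w_k$ and $N^{-1}\log w_{k+1}$ both tend to $\ell(c,d)-hc\mathbf1$, uniformly on $B$. Lemma \ref{lmtrans} gives a finite run with only two nonzero weights. These must be the extreme ones, and Lemma \ref{lm2d} applies.
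\end{proof}

\section{Selecting $\gamma_k$ so that the run settles}
To compare problems of different sizes, scale $A$ so that $\lambda_n=1$. Let $\mu_k$ be the probability measure on $[0,1]$ with mass proportional to $w_k^{(i)}$ at $\lambda_i$. We call $(\mu_k,\beta_k)$ the \emph{state}. It evolves by
\begin{equation}\label{meas}
  d\mu_{k+1}\propto(\lambda-\beta_k)^2d\mu_k,\qquad
  \frac1{\beta_{k+1}}=\frac{\gamma_{k+1}}{a(\mu_k)}+\frac{1-\gamma_{k+1}}{b(\mu_k)}.
\end{equation}
This recursion makes sense for every probability measure on $[0,1]$ that is not a point mass. At such measures it is continuous with respect to weak convergence. For $0\le\sigma<1$ and $R>0$, let $\pi_{\sigma,R}$ be the probability measure with masses proportional to $1$ at $\sigma$ and $R$ at $1$.

\begin{lemma}\label{lmhold}
Let $0\le\sigma<R<1$. Consider a sequence of problems, of any dimensions, with $\lambda_n=1$ and $\lambda_1\to\sigma$. Suppose that they have finite runs whose last states converge to $(\pi_{\sigma,R},(1+\sigma)/2)$. Then all but finitely many of these runs can be continued so that they settle.
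\end{lemma}
\begin{proof}
Put $\bar\beta=(1+\sigma)/2$ and $D=(1-\sigma)/2$. Direct calculation shows that $a(\pi_{\sigma,R'})<\bar\beta<b(\pi_{\sigma,R'})$ for $\sigma<R'<1$. For $\delta\in(0,D/4)$ put
\begin{equation*}
  \chi=\Bigl(\frac{D+\delta}{D-\delta}\Bigr)^2,\qquad J=[R\chi^{-2},R\chi^2].
\end{equation*}
Fix $\delta$ so small that $J\subset(\sigma,1)$ and
\begin{equation}\label{margin}
  a(\pi_{\sigma,R'})<\bar\beta-\delta,\qquad b(\pi_{\sigma,R'})>\bar\beta+\delta\qquad(R'\in J).
\end{equation}

Split the spectrum at $\bar\beta$ into a lower and an upper half. Let $R_k$ be the mass of the upper half divided by that of the lower half. Take $\eta\in(0,D/4)$ and consider only problems with $|\lambda_1-\sigma|\le\eta$. Call an eigenvalue \emph{outer} if it is within $\eta$ of $\sigma$ or $1$. Call $\mu_k$ \emph{concentrated} if, in each half, the outer eigenvalues carry at least the fraction $1-\eta$ of the mass.

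If $|\beta-\bar\beta|\le\delta$, then within each half every outer eigenvalue is farther from $\beta$ than every eigenvalue that is not outer. Such steps therefore preserve concentration. For a concentrated measure, a step with $\beta=\bar\beta\mp\delta$ multiplies $R_k$ by $\chi^{\pm1}(1+O(\eta))$. If also $R_k\in J$, then $a(\mu_k)$ and $b(\mu_k)$ differ by $O(\eta)$ from their values at $\pi_{\sigma,R_k}$. The constants do not depend on the dimension. Fix $\eta$ so small that the two multipliers lie in $(1,\chi^2)$ and $(\chi^{-2},1)$, that \eqref{margin} holds with a margin for these measures, and that $\sigma+\eta<\min J$.

For all late problems, the last state is concentrated, satisfies $|\beta_k-\bar\beta|\le\delta$, and has $R_k,R_{k+1}\in J$. Also $|\beta_*-\bar\beta|\le\delta$. Continue with
\begin{equation*}
  \beta_{k+1}=\begin{cases}\bar\beta-\delta,&\text{if }R_{k+1}\le R,\\ \bar\beta+\delta,&\text{otherwise.}\end{cases}
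\end{equation*}
By induction, $R_k$ stays in $J$ and all steps are admissible. Each interior weight decays geometrically relative to the extreme weight in its half.

Once the interior mass is small enough, switch to $\beta_*$ for ever. The ratio of the extreme weights is then constant and arbitrarily close to $J$, so it lies in $(\lambda_1,1)$. The interior mass continues to decrease. Hence $\beta_*$ remains admissible and the run settles.
\end{proof}

In the next theorem $A$ is a general symmetric positive definite matrix of order $n$, and multiple eigenvalues are allowed. By a \emph{random} $g_1$ we mean one whose direction is uniformly distributed. An example is $x_1=0$ with a standard Gaussian $z$ in \eqref{qp}.

\begin{theorem}\label{thstart}
\begin{itemize}
\item[(i)] For every $A$, the pair $(A,g_1)$ is steerable for all $g_1$ in a nonempty open cone.
\item[(ii)] For every $n$ and $\rho>0$ there is $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and the projections of $g_1$ on both extreme eigenspaces have norm at least $\rho\|g_1\|>0$, then $(A,g_1)$ is steerable. Consequently, for fixed $n$ and random $g_1$, the pair is steerable with probability tending to one as $\kappa\to\infty$, uniformly in $A$.
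\item[(iii)] Let $A_n$ be matrices of order $n\to\infty$, scaled so that $\lambda_{\max}=1$, with $\lambda_{\min}\to\sigma\in[0,1)$. Suppose that their eigenvalue distributions converge weakly to a measure $\mu$ that is symmetric about $(1+\sigma)/2$ and has $\sigma$ and $1$ in its support. Then, for random $g_1$, the pair $(A_n,g_1)$ is steerable with probability tending to one.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{thmain}, it suffices to produce the runs required in Lemma \ref{lmhold}. For measures supported on $\{\sigma,1\}$, the recursion \eqref{meas} is \eqref{Mrec} with the constraint $M_k\le u_{k+1}\le M_k+L$, where $L=-\log\sigma\in(0,\infty]$.

(i) and (iii). Let $\mu$ be as in (iii), and take any sequence of problems with $\lambda_1\to\sigma$ and $\mu_1\to\mu$. If \eqref{meas} is started from $\mu$ with $\gamma_k=1$, symmetry gives $\beta_k=\bar\beta=(1+\sigma)/2$ for all $k$. The measures are proportional to $(\lambda-\bar\beta)^{2k-2}d\mu$ and converge to $\pi_{\sigma,1}$. By continuity and a diagonal argument, our problems have finite runs whose last states converge to $(\pi_{\sigma,1},\bar\beta)$.

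In this limit state $M_k=u_k=0$. The choices $u_{k+1}=t\in(0,L/2)$ and $u_{k+2}=0$ are admissible and lead to $(\pi_{\sigma,R},\bar\beta)$ with $R=e^{-2t}\in(\sigma,1)$. Use the same two parameters $\gamma$ for our problems and apply Lemma \ref{lmhold}.

Since the sequence was arbitrary, every problem with $(\lambda_1,\mu_1)$ in some neighbourhood of $(\sigma,\mu)$ is steerable. The choice $\sigma=1/\kappa$, $\mu=\pi_{\sigma,1}$ proves (i) for $\kappa>1$, and the case $\kappa=1$ is trivial. In (iii), the extreme weights are almost surely nonzero. Writing $g_1$ as a multiple of a Gaussian vector, we see from Chebyshev's inequality that $\mu_1\to\mu$ in probability. This proves (iii).

(ii) Suppose that there are counterexamples with $\kappa\to\infty$. Along a subsequence, $\mu_1$ converges to a measure $\mu$ with at most $n$ atoms, among them $0$ and $1$. We show that finitely many steps of \eqref{meas} lead from $(\mu,a(\mu))$ to a state $(\pi_{0,R},1/2)$ with $0<R<1$. Continuity and Lemma \ref{lmhold} then give a contradiction.

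We first reach a state supported exactly on $\{0,1\}$ with $0<\beta_k<1$. As long as $\mu_k$ has an atom in $(0,1)$, take $\beta_{k+1}=b(\mu_k)<1$. If the atoms in $(0,1)$ disappear, this goal is achieved. Otherwise, note that $b$ ignores the atom at $0$, and that \eqref{rec} does not change its weight. On the positive atoms we are running the short BB method, which converges \cite[Theorem 3]{DHL}. Hence $\mu_k((0,1])\to0$.

Let $\lambda_+$ be the smallest positive atom of $\mu$. A step with $\beta\in[\lambda_+,1]$ multiplies each weight by at most $\lambda_+^{-2}$. So, starting at a sufficiently late time, $a(\mu_k)\le\lambda_+$ throughout any $2n+1$ such steps. During these steps let $\beta_{k+1}$ be the smallest positive atom of $\mu_k$. It is at most $b(\mu_k)$, so it is admissible. Every two steps remove an atom. We stop as soon as none is left in $(0,1)$, which achieves the first goal.

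On $\{0,1\}$ the only constraint is $u_{k+1}\ge M_k$. Take $u_{k+1}$ so large that $M_{k+2}<0$. Then take $u_{k+2}=(M_{k+1})_+$ and $u_{k+3}=0$. We have $M_{k+3}<0$ and $\beta_{k+3}=1/2$, as required. The assertion about random $g_1$ follows by letting $\rho\to0$.
\end{proof}

Part (iii) covers the standard finite difference Laplacians on cubes. It also covers eigenvalues spread uniformly over $[1,\kappa]$ for any fixed $\kappa>1$, which is the first type of spectrum tested in \cite{DHL}.

In part (ii), no information about $A$ is needed in advance. The proof is unchanged, apart from the value of $\kappa_0$, if $\gamma_2=\cdots=\gamma_{n+1}=1$, because long steps preserve the atoms at $0$ and $1$. The relations $Ag_k=\beta_k(g_k-g_{k+1})$, $k\le n$, then determine $A$ on the Krylov space of $g_1$. So the later parameters can be chosen as functions of the observed gradients and stepsizes.

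\section{Obstructions to superlinear convergence}
We first show that Theorem \ref{thstart}(i) cannot be extended to almost all starting points. For four eigenvalues $\hat\lambda_1,\ldots,\hat\lambda_4$, the long BB method acts on the normalized weights $p$ and the reciprocal stepsize $\beta$ by
\begin{equation*}
  \Psi(p,\beta)=\Biggl(\biggl(\frac{(\hat\lambda_i-\beta)^2p_i}{\sum_j(\hat\lambda_j-\beta)^2p_j}\biggr)_{i=1}^4,\ \sum_j\hat\lambda_jp_j\Biggr).
\end{equation*}
We use the following computer-assisted result of Li, Jiang and Hong \cite{LJH}. There are distinct positive $\hat\lambda_1,\ldots,\hat\lambda_4$ and a positive vector $\hat p$ such that the $\Psi$-orbit of $\hat\xi_1=(\hat p,a(\hat p))$ converges to an attracting periodic orbit on which all four weights are positive.

\begin{theorem}\label{thtrap}
For every $n\ge4$ there is a nonempty open set of pairs $(A,g_1)$, and a constant $\rho>0$, such that every run satisfies $\|g_{k+1}\|\ge\rho\|g_k\|$ for all $k$. The condition numbers in this set can be taken arbitrarily close to one.
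\end{theorem}
\begin{proof}
Let $\hat\xi_k$ be the orbit above. It is stable under persistent errors in the following sense. Given $\delta>0$, a sequence $\xi_k$ stays within $\delta$ of $\hat\xi_k$ as long as $\|\xi_1-\hat\xi_1\|$ and the errors $\|\xi_{k+1}-\Psi(\xi_k)\|$ are small enough. To see this, take a small closed ball about a point of the periodic orbit. Some iterate of $\Psi$, of order divisible by the period, maps it into the concentric ball of half the radius. By continuity, the same number of slightly perturbed steps maps it into itself. The finitely many steps before the ball is entered are also handled by continuity.

Let $\hat\beta_1,\ldots,\hat\beta_m$ be the values of $\beta$ on the periodic orbit. None equals $\hat\lambda_1$, because the weights are positive. Choose $\hat\lambda_5,\ldots,\hat\lambda_n$, with all $n$ numbers distinct, so close to $\hat\beta_1$ that
\begin{equation}\label{transv}
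  \prod_{j=1}^m\biggl|\frac{\hat\lambda_i-\hat\beta_j}{\hat\lambda_1-\hat\beta_j}\biggr|<\frac12\qquad(i\ge5).
\end{equation}
For $s>0$, consider matrices whose eigenvalues are within $\epsilon$ of the numbers $\hat\lambda_i+s$, and initial gradients whose normalized weights are within $\epsilon$ of $(\hat p,0,\ldots,0)$. For small $\epsilon$ this defines a nonempty open set.

For an arbitrary run, let $\xi_k$ consist of the first four weights, normalized, and of $\beta_k-s$. Put $e_k=\sum_{i\ge5}w_k^{(i)}/w_k^{(1)}$. The difference $b(w)-a(w)$ is the variance of the eigenvalues under $w$, divided by $a(w)$. It is therefore $O(1/s)$. So, as long as $\xi_k$ is close to $\hat\xi_k$,
\begin{equation*}
  \|\xi_{k+1}-\Psi(\xi_k)\|\le C(\epsilon+1/s+e_k)
\end{equation*}
for every $\gamma_{k+1}$. For small $\delta$ and $\epsilon$, \eqref{transv} gives $e_k\le Ce_1$ as long as the earlier $\xi_j$ are within $\delta$ of $\hat\xi_j$. By induction, both properties hold for all $k$ if $\epsilon$ and $1/s$ are small.

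The first four normalized weights are thus bounded away from zero. At least one of the four eigenvalues lies a fixed distance from $\beta_k$, which gives the lower bound. Finally, $\kappa\to1$ as $s\to\infty$.
\end{proof}

For the matrices in this theorem, both steerable and non-steerable starting points fill open sets. The last result concerns the random rule of \cite{DHL}. The count behind it agrees with the dimension threshold predicted in \cite{DF}.

\begin{theorem}\label{thrand}
Suppose that $g_2$ has nonzero components for $\nu\ge5$ distinct eigenvalues, and let the $\gamma_k$ be independent and uniform on $[0,1]$. Then, almost surely, $\liminf_k\|g_k\|^{1/k}>0$.
\end{theorem}
\begin{proof}
Write $a=a(w_k)$ and $b=b(w_k)$, and let $v_k=a(b-a)>0$ be the variance of the eigenvalues under $w_k$. For $\beta\in[a,b]$,
\begin{equation*}
  \|(A-\beta I)g_k\|^2=\bigl(v_k+(\beta-a)^2\bigr)\|g_k\|^2\le(1+\kappa)v_k\|g_k\|^2.
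\end{equation*}
Hence $\|g_{k+2}\|^2\le Cv_k\|g_k\|^2$. Put $V_K=-\sum_{k=1}^K\log v_k$ and $T_K=-\log\|g_{K+2}\|^2$. Multiplying these inequalities and using $\|g_{K+2}\|\le\kappa\|g_{K+1}\|$, we get
\begin{equation}\label{VT}
  V_K\le2T_K+CK.
\end{equation}

Let $\Delta_k$ be the distance from $\alpha_{k+1}$ to the reciprocals of the $\nu$ eigenvalues. The product of the corresponding factors $|1-\alpha_{k+1}\lambda_i|$ is at least $\Delta_k/C$. Given the past, $\alpha_{k+1}$ is uniform on an interval of length $v_k/(a^2b)$. The conditional expectation of $(v_k/\Delta_k)^{1/2}$ is therefore bounded by a constant. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\prod_{k\le K}(v_k/\Delta_k)\le e^{CK}$ for all large $K$.

The product of the $\nu$ weights at time $K+2$ is at most $\|g_{K+2}\|^{2\nu}$. It follows that $\nu T_K\le2V_K+CK$ for large $K$. Together with \eqref{VT}, this gives $(\nu-4)T_K\le CK$, which proves the theorem.
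\end{proof}

\section{Conclusions}
The order $\sqrt2$ of the two-dimensional BB method can be attained inside the family \eqref{fam} for every Hessian, from an open set of starting points. In the two regimes of Theorem \ref{thstart}, it can be attained from most initial gradients. Only finitely many parameters need to differ from one. They prepare a state from which the long BB method removes the interior components one after another.

The construction relies on exact equalities and is not offered as a practical stepsize rule. Theorems \ref{thtrap} and \ref{thrand} show that suitable parameters need not exist, and that with five or more active eigenvalues random choice does not find them. We do not know whether open sets of non-steerable problems exist for arbitrarily large condition numbers. Nor do we know whether the symmetry assumption in Theorem \ref{thstart}(iii) can be dropped.

\end{document}
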